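# The Optimal Regret of Cascading Bandits with Noisy Observations: An Exchange Theorem and Matching Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal instance-dependent regret of cascading bandits with noisy observations, including the regime in which no per-arm score identifies the best shortlist. The key step is an exchange theorem: under log-concave position weights, a shortlist that cannot be improved by reordering or by bringing in one new arm is globally optimal. The Graves–Lai program therefore reduces to a covering linear program with one explicit constraint per excluded arm. We give an algorithm whose regret matches the value of this program, including the leading constant. The value is a Lai–Robbins-type sum when probing is free or when there are no false positives. For shortlist size $K$ and position cost $\tau$, the same sum is always correct within a factor $(1-\tau)/(1-K\tau)$, and it is attained in polynomial time per round.

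## I. Introduction

In a stochastic multi-armed bandit, the best achievable regret is $(c+o(1))\log T$. The constant $c$ has one term for each suboptimal arm: the cost of a sample divided by the information it carries (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). In a structured bandit, $c$ is in general known only as the value of a semi-infinite program (Graves and Lai, 1997).

In cascading bandits (Kveton et al., 2015; Combes et al., 2015), the learner lists $K$ of $L$ arms, which are examined in order until one is accepted. Kaluguri and Karamchandani (2026) let the acceptance signal be noisy, as it is when a judge screens the outputs of a cascade of language models. They show that, once false positives occur, the best shortlist cannot be selected by any per-arm score. They prove an $O(LK\log T/\Delta_{\min})$ regret bound, write down the Graves–Lai program, and leave open the problem of finding a tractable lower bound for the no-score regime.

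In this work, we solve that problem and match the bound. The obstacle is that the merit of an arm depends on its companions. Several excluded arms might then overturn the best shortlist together although none can do so alone, and a learner would have to rule out every such coalition. We prove that these coalitions do not exist.

Explicit constants have been available mainly when the best action is found by sorting. Combes et al. (2015) obtain them for noiseless cascades, under conditions that make the last or the first position the cheapest place to explore. Talebi and Proutiere (2016) treat matroids, and Lagrée et al. (2016) derive a lower bound for the position-based model from single-arm alternatives. General asymptotically optimal schemes (Combes et al., 2017) presuppose a solver for the Graves–Lai program, which Cuvelier et al. (2021) supply for Gaussian semi-bandits with linear rewards. Our nonlinear objective also arises in sponsored search (Kempe and Mahdian, 2008) and in product ranking with random attention spans (Chen et al., 2020). For constant position weights, its optimal sets are known to be nested (Chade and Smith, 2006; Aggarwal et al., 2008; Chen et al., 2020). That result uses a fixed order on the arms, which is lost when $\tau>0$.

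### A. Our Contributions

**An exchange theorem.** A correctly ordered shortlist is optimal exactly when every excluded arm lies in an explicit convex polygon, which depends only on the shortlist's own arms (Theorem 1).

**The optimal constant.** The optimal coefficient of $\log T$ is the value $c(\nu)$ of a covering program with $L-K$ constraints (Theorems 2 and 3). This remains true when the cascade can be cut short by a random patience with increasing failure rate.

**Closed forms.** We compare $c(\nu)$ with a sum $\bar c(\nu)=\sum_a\kappa_a/I_a$ that is computable in polynomial time (Theorem 4 and Table I). With both cost and false positives, exploring several arms together can be strictly cheaper than exploring them separately (Section VI).

**Algorithm design.** Our scheme, Polygon-KL, attains $\bar c(\nu)$ in polynomial time per round. It attains $c(\nu)$ with $2^{O(K)}\operatorname{poly}(L,\log T)$ additional time over the whole horizon.

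*Table I. The optimal constant. Case names follow Kaluguri and Karamchandani (2026).*

| Regime | Optimal constant $c(\nu)$ |
|---|---|
| $\tau=0$, any noise (Case 2a), with or without patience | $\bar c(\nu)$ |
| $\tau>0$, no false positives (Case 1b) | $\bar c(\nu)$ |
| $\tau>0$, any noise (Case 2b), with or without patience | Program (4), between $\frac{1-K\tau}{1-\tau}\bar c(\nu)$ and $\bar c(\nu)$ |

## II. Problem Formulation

Let $L>K$, $0\le\tau<1/K$ and $w_m=1-m\tau$. Examining arm $i$ has one of three outcomes, independently across arms and rounds:

- a *success*, with probability $r_i$;
- a *pass*, with probability $g_i$;
- a *false positive*, with probability $1-r_i-g_i$.

We identify this law with the point $\nu_i=(r_i,g_i)$ of $\mathcal D=\{(r,g):r>0,\ g>0,\ r+g\le1\}$.

In round $t$ the learner plays a shortlist $\pi_t$ of $K$ distinct arms. They are examined in order until the first outcome other than a pass. A success in position $m$ pays $w_m$, and any other ending pays nothing. The learner sees which arms were examined and their outcomes.

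We also allow an independent random patience, which makes position $m$ available with a known probability $\alpha_m$. We assume that $1=\alpha_1\ge\dots\ge\alpha_K>0$ and that $\alpha_{m+1}/\alpha_m$ is nonincreasing. The model of Kaluguri and Karamchandani (2026) is $\alpha\equiv1$.

Arm $i=\pi(m)$ is observed with probability $O_i(\pi)=\alpha_m\prod_{j<m}g_{\pi(j)}$, and $O_i(\pi)=0$ for $i\notin\pi$. The expected reward is
$$
R(\pi)=\sum_{m=1}^K\lambda_m\,r_{\pi(m)}\prod_{j<m}g_{\pi(j)},\qquad \lambda_m=\alpha_mw_m. \tag{1}
$$
The weights are *log-concave*: $\lambda_{m+1}/\lambda_m$ is nonincreasing.

Let $\pi^\star$ maximize $R$. Write $\Delta(\pi)=R(\pi^\star)-R(\pi)$, let $\Delta_{\min}$ be the least positive gap, and let $\mathcal R(T)=\sum_{t\le T}\Delta(\pi_t)$. A policy is *uniformly consistent* if $\mathbb E\mathcal R(T)=o(T^\gamma)$ for all $\gamma>0$ and all $\nu\in\mathcal D^L$. Statements about regret constants assume that $\pi^\star$ is unique. We write $N_i$ for the number of observations of arm $i$, and $d(\cdot\|\cdot)$ for the binary KL divergence.

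## III. Oracle Shortlist Policy

A *template* of a shortlist $\pi$ is a list with one hole, of one of the following two kinds.

- **Insertion at $j$**, for $1\le j\le K$. Keep $\pi(1),\dots,\pi(j-1)$ and leave position $j$ empty. Fill positions $j+1,\dots,K$ with the best ordered choice from $\pi(j),\dots,\pi(K)$.
- **Deletion at $(i,j)$**, for $1\le i\le j\le K$. Remove $\pi(i)$. Put $\pi(i+1),\dots,\pi(j)$ in positions $i,\dots,j-1$, in their best order, and leave position $j$ empty. Keep all other positions.

Let $\sigma[x]$ be the template $\sigma$ with an arm $x=(r,g)$ in its hole, and let $O_\sigma$ be the probability that the hole is examined. The regret per observation of $x$ is affine in $x$:
$$
p_\sigma(x)=\frac{R(\pi)-R(\sigma[x])}{O_\sigma}=b_\sigma-w_\sigma r-v_\sigma g. \tag{2}
$$
Here $w_\sigma=w_j$, and $v_\sigma$ is the expected reward after a pass at the hole. For arms in $\mathcal D$ we have $0\le v_\sigma<w_\sigma$. The coefficients depend only on the arms of $\pi$, and they do so continuously. The *rejection polygon* of $\pi$ is
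$$
\mathcal P(\pi)=\{x:\ p_\sigma(x)\ge0\text{ for all templates }\sigma\text{ of }\pi\}.
$$

**Theorem 1 (Exchange Theorem).** *Let the weights in (1) be positive, nonincreasing and log-concave, and let $r_i>0$ and $0<g_i<1$ for all $i$. A shortlist $\pi$ is optimal if and only if it is a best ordering of its own arms and $\nu_a\in\mathcal P(\pi)$ for every $a\notin\pi$.*

The theorem does not require $r_i+g_i\le1$.

*Proof sketch.* The full proof is in Appendix A. We regard arms as affine maps and induct on the arm with the largest $g$. The induction shows that any suboptimal arrangement can be improved by a *rotation*, in which one arm jumps in one direction and all other displaced arms move in the opposite direction. A rotation carries at most one new arm into the first $K$ positions, and the resulting list has the shape of a template. ∎

**Remark 1.** The polygon acts as a selection score relative to $\pi^\star$. This is consistent with the absence of a score that depends on the arm alone. Appendix A also shows how to compute $\pi^\star$ and its templates in polynomial time, which our scheme needs as a subroutine.

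## IV. Online Scheme & Regret Bounds

### A. Information and Prices

For $a\notin\pi^\star$, with $\sigma$ ranging over the templates of $\pi^\star$, define
$$
I_a=\inf_{x\in\mathcal D\setminus\mathcal P(\pi^\star)}\mathrm{KL}(\nu_a\|x),\qquad
\kappa_a=\min_\sigma p_\sigma(\nu_a),\qquad
\eta_a=\min_\sigma\frac{p_\sigma(\nu_a)}{w_\sigma}.
$$
Thus $\kappa_a$ is the lowest price that a template charges for observing $a$, and $\eta_a$ is the largest increase of $r_a$ that keeps $a$ in the polygon.

The information $I_a$ is explicit. For a law $x=(r,g)$, put
$$
J(x)=\min_\sigma\ \sup_{\xi}\Big[r\log\big(1+\xi(b_\sigma-w_\sigma)\big)+g\log\big(1+\xi(b_\sigma-v_\sigma)\big)+(1-r-g)\log(1+\xi b_\sigma)\Big], \tag{3}
$$
where $\xi\ge0$ and $\xi(w_\sigma-b_\sigma)<1$. Lemma 4 shows that $I_a=J(\nu_a)\in(0,\infty)$.

The two constants of this paper are
$$
c(\nu)=\min_{c\ge0}\Big\{\sum_{\pi\ne\pi^\star}c_\pi\Delta(\pi)\ :\ \sum_{\pi\ne\pi^\star}c_\pi O_a(\pi)\ge\frac1{I_a}\ \text{ for all }a\notin\pi^\star\Big\} \tag{4}
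$$
and
$$
\bar c(\nu)=\sum_{a\notin\pi^\star}\frac{\kappa_a}{I_a}.
$$
An *optimal plan* is a solution of (4). The *template plan* puts weight $1/(I_aO_\sigma)$ on $\sigma[\nu_a]$ for each $a\notin\pi^\star$, where $\sigma$ attains $\kappa_a$. It is feasible in (4) and costs $\bar c(\nu)$.

### B. From Polygon to Algorithm: Polygon-KL

The scheme alternates between testing a leader and following an estimated plan, as in Combes et al. (2015, 2017). Theorem 1 allows the test to examine one arm at a time.

Let $\bar\nu_i$ be the empirical law of arm $i$. Let $\hat\nu_i\in\mathcal D$ be the law obtained by adding one to each of its three counts. Put $f(t)=\log t+\sqrt{\log t}$.

**Algorithm 1 (Polygon-KL).** In rounds $1,\dots,L$, place each arm first once. Set $n=0$. In each later round $t$:

1. Compute an optimal shortlist $\hat\pi$ for $\hat\nu$, and its templates. Using them in (3), set $\hat I_a=J(\bar\nu_a)$ for $a\notin\hat\pi$.
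2. Call $a\notin\hat\pi$ *open* if $N_a\hat I_a<f(t)$ and $N_a<\log^2t$. If no arm is open, *exploit*: play $\hat\pi$.
3. Otherwise *explore*, and increase $n$ by one.
   - If $n$ is a perfect square, play a shortlist that begins with a least observed arm.
   - If not, compute a plan $(c_\pi)$ for $(\hat\nu,\hat\pi)$ with $\hat I_a+1/n$ in place of $I_a$. Play $\pi$ with probability proportional to $c_\pi$.

**Theorem 2 (Instance-Dependent Regret Upper Bound).** *Algorithm 1 is uniformly consistent with either kind of plan. If $\pi^\star$ is unique, then*
$$
\limsup_{T\to\infty}\frac{\mathbb E\mathcal R(T)}{\log T}\le
\begin{cases}c(\nu)&\text{with optimal plans},\\ \bar c(\nu)&\text{with template plans}.\end{cases}
$$
*With template plans, each round takes polynomial time. Optimal plans add $2^{O(K)}\operatorname{poly}(L,\log T)$ time in total over $T$ rounds.*

*Proof sketch.* The full proof is in Appendix C. Suppose a suboptimal leader has well-estimated arms. By Theorem 1, some single excluded arm lies outside the leader's polygon. That arm is open except with summable probability, so exploitation costs $O(1)$. A martingale argument shows that exploration stops after about $\log T$ executions of the plan. ∎

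## V. Lower Bounds

**Theorem 3 (Regret Lower Bound).** *If $\pi^\star$ is unique, every uniformly consistent policy satisfies*
$$
\liminf_{T\to\infty}\frac{\mathbb EN_a(T)}{\log T}\ge\frac1{I_a}\quad(a\notin\pi^\star),
\qquad
\liminf_{T\to\infty}\frac{\mathbb E\mathcal R(T)}{\log T}\ge c(\nu).
$$
*Moreover, the Graves–Lai program of the model has the same feasible set and value as (4).*

Theorems 2 and 3 identify $c(\nu)$ as the optimal constant. The next result evaluates it.

**Theorem 4 (Explicit Form of the Constant).** *Let $\pi^\star$ be unique.*

*(i) In every regime,*
$$
\frac{1-K\tau}{1-\tau}\,\bar c(\nu)\ \le\ (1-K\tau)\sum_{a\notin\pi^\star}\frac{\eta_a}{I_a}\ \le\ c(\nu)\ \le\ \bar c(\nu)\ \le\ \frac{L-K}{2\Delta_{\min}}.
$$
*In particular, $c(\nu)=\bar c(\nu)$ when $\tau=0$.*

*(ii) Suppose $\alpha\equiv1$, $\tau>0$, and $r_i+g_i=1$ for all $i$. Label the arms so that $r_1\ge\dots\ge r_L$. Then*
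$$
c(\nu)=\bar c(\nu)=\sum_{a>K}\frac{\min_{j\le K}\kappa_{a,j}}{d(r_a\|r_K)},
$$
*where $\kappa_{a,K}=w_K(r_K-r_a)$ and $\kappa_{a,j}=\tau(r_j-r_a)+g_j\kappa_{a,j+1}$ for $j<K$.*

*Proof sketch.* Both theorems are proved in Appendix D. For the main inequality in (i), raise every excluded $r_a$ by $\eta_a$ simultaneously. By Theorem 1, $\pi^\star$ is still optimal. This bounds the gap of every shortlist from below by a linear function of its observation probabilities. ∎

## VI. Numerical Examples

The following two instances show the limits of the results. In both, $K=3$ and $L=5$, and numerical values are limits as $\varepsilon\downarrow0$.

**Example 1 (Joint exploration is cheaper, Case 2b).** Let $\tau=0.05$ and $\alpha\equiv1$, and take
$$
\nu_1=(1-\varepsilon,\varepsilon),\quad \nu_2=(0.6,0.4),\quad \nu_3=(0.5,0.5),\quad \nu_4=\nu_5=(0.1,0.8).
$$
Then $\pi^\star=(1,2,3)$ and $I_4=I_5$. For a shortlist with one excluded arm, the least regret per observation of that arm is $0.135$ in position 1, $0.18$ in position 2, and $0.34$ in position 3.

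The shortlists $(4,5,1)$ and $(5,4,1)$ each have gap $0.239$ and give $1.8$ expected observations of excluded arms. Mixing them costs less than $0.133$ per observation. Hence $c(\nu)<\bar c(\nu)$ for small $\varepsilon$, and every optimal plan explores the two arms together.

**Example 2 (Log-concavity cannot be dropped).** Let $\tau=0$ and $\alpha=(1,0.8,0.8)$, and take
$$
\nu_1=(\varepsilon,\varepsilon),\quad \nu_2=\nu_3=(0.5\varepsilon,0.5),\quad \nu_4=\nu_5=(0.15\varepsilon,1-\varepsilon).
$$
Measure rewards in units of $\varepsilon$. The shortlist $(1,2,3)$ earns $1$ and is best among those that begin with arm 1. Every shortlist that begins otherwise and contains at most one of arms 4 and 5 earns at most $0.96$. Yet $(4,5,1)$ earns $1.07$.

## VII. Conclusion

Although noisy cascades admit no per-arm score, the optimality of a shortlist can be tested one excluded arm at a time. This yields the exact asymptotic regret, an explicit lower bound for the no-score regime, and a matching algorithm. Two questions remain. We do not know whether (4) can be solved in time polynomial in $K$ when cost and false positives are both present. Our regret guarantees are also asymptotic, with instance-dependent lower-order terms, and sharp finite-time versions would be useful.

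---

# APPENDIX

## A. Proof of Theorem 1

Ordering affine maps by their fixed points is a known device (Kawase et al., 2018). Splitting a sequence at an extreme element follows Lawler (1977), and Lemma 1(b) is a precedence rule of the kind studied by Dürr and Vásquez (2014). The argument below is self-contained.

### A.1 Arms as affine maps

In A.1 and A.2, slots are indexed by $\mathbb Z$, and the ratios $\beta_k=\lambda_{k+1}/\lambda_k\in(0,1)$ are strictly decreasing. Arms have $r>0$ and $0<g<1$.

An *arrangement* of a set of arms *from slot $s$* places all of them in consecutive slots $[s,t]$, with $a_k$ in slot $k$. Its value is $\sum_k\lambda_kr_{a_k}\prod_{s\le j<k}g_{a_j}$. It is *optimal* if no permutation on the same slots has a larger value. Every contiguous part of an optimal arrangement is optimal on its own slots.

Identify an arm with the map $x\mapsto r+gx$, and $\beta_k$ with $x\mapsto\beta_kx$. Writing composition as a product, the value of an arrangement is
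$$
\lambda_s\cdot(a_s\beta_sa_{s+1}\cdots\beta_{t-1}a_t)(0).
$$
For increasing affine maps of equal slope, write $\Phi\succeq\Psi$ if $\Phi(0)\ge\Psi(0)$. This relation is preserved by composing on either side with an increasing affine map.

A *contraction* is an affine map with slope in $(0,1)$, and $\phi(\Phi)$ denotes its fixed point. Direct calculation gives the following facts for contractions $\Phi,\Psi$ and arms $a=(r,g)$.

- **(F1)** $\Phi\Psi\succeq\Psi\Phi$ if and only if $\phi(\Phi)\ge\phi(\Psi)$.
- **(F2)** $\phi(\Phi\Psi)$ lies between $\phi(\Phi)$ and $\phi(\Psi)$.
- **(F3)** Both $\phi(\beta_ka)=\frac{\beta_kr}{1-\beta_kg}$ and $\phi(a\beta_k)=\frac r{1-\beta_kg}$ strictly decrease in $k$.

These facts are unchanged if we reverse the order of the slots, the order of all products, and all inequalities between fixed points. Every deduction from them therefore has a valid *mirror image*.

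Call $z$ *lighter* than $b$ if $g_z>g_b$. In that case $z^{-1}b$ is a contraction. Put
$$
U_{ij}=(\beta_ia_{i+1})\cdots(\beta_{j-1}a_j),\qquad U_{ii}=\mathrm{id}.
$$
If $z$ occupies slot $i<j$ and $D=z^{-1}a_j$, then swapping $z$ with $a_j$ makes the replacement
$$
zU_{ij}\ \longmapsto\ z\,DU_{ij}D^{-1}. \tag{5}
$$
When $z$ is lighter than $a_j$, (F1) shows that the gain from this swap has the sign of $\phi(D)-\phi(U_{ij})$.

**Lemma 1 (Precedence).** *Consider an optimal arrangement on $[s,t]$.*

*(a) If $s-1\le i<k<j\le t$, then $\phi(U_{ik})>\phi(\beta_ka_k)\ge\phi(U_{kj})$.*

*(b) If $z=a_m$ is lighter than an earlier arm $b$, then $\phi(z^{-1}b)\ge\phi(\beta_{m-1}z)$.*

*Proof.* Optimality gives $\beta_ka_k\beta_ka_{k+1}\succeq\beta_ka_{k+1}\beta_ka_k$. By (F3) and (F1),
$$
\phi(\beta_{k-1}a_k)>\phi(\beta_ka_k)\ge\phi(\beta_ka_{k+1}),
$$
and (a) follows from (F2).

For (b), first let $b=a_j$ come *after* $z$. By (5) and (a),
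$$
\phi(z^{-1}b)\le\phi(U_{mj})\le\phi(\beta_mz).
$$
By (F1), this says that $z\beta_mb\succeq b\beta_mz$. The mirror image is that an earlier arm $b$ satisfies $b\beta_{m-1}z\succeq z\beta_{m-1}b$. By (F1) again, this is (b). ∎

A *rotation* moves exactly one arm to a later slot, or, in the mirror version, exactly one arm to an earlier slot. Every nontrivial cycle of a permutation contains a move in each direction, so a rotation is a single cycle. In the first version there is therefore a *chain* $j_0<\dots<j_l$ such that one arm $z$ jumps from $j_0$ to $j_l$, the arm in $j_h$ moves to $j_{h-1}$ for $h\ge1$, and all other arms stay. As in (5), the rotation makes the replacement
$$
z\prod_{h=1}^lU_{j_{h-1}j_h}\ \longmapsto\ z\prod_{h=1}^lD_hU_{j_{h-1}j_h}D_h^{-1},\qquad D_h=z^{-1}a_{j_h}. \tag{6}
$$

### A.2 The structure of optimal arrangements

Call a set $M$ of arms *generic* if its values of $g$ are distinct and each of its subsets has a unique optimal arrangement from every slot. Write $M^s$ for the optimal arrangement of $M$ from slot $s$.

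Generic sets are dense. Indeed, for fixed $g$, two different arrangements have values that are different linear functions of $r$, because the arm in the first slot where they differ has different coefficients in the two. So only countably many hyperplanes must be avoided.

**Lemma 2 (Structure).** *Let $M$ be generic, and let $z$ be lighter than every arm of $M$. The set $M+z$ need not be generic.*

*(A) No arm has an earlier slot in $M^{s+1}$ than in $M^s$.*

*(B) Let $(P,Q)$ arrange $M$, with $P$ on $[s,k]$ and $Q$ on $[k+1,t]$. If $(P,z)$ is optimal on $[s,k+1]$ and $(z,Q)$ is optimal on $[k,t]$, then $(P,Q)=M^s$.*

*(C) Let $(P,z,Q)$ arrange $M+z$ from slot $s$, with both parts $(P,z)$ and $(z,Q)$ optimal. Then $P$ is a prefix of $M^s$, $Q$ is a suffix of $M^{s+1}$, and $(P,z,Q)$ is optimal.*

*(D) Suppose $z$ has slot $m$ in an optimal arrangement of $M+z$ from slot $s$. Let $s\le k<m$, and let $Q$ be the part of $M^{s+1}$ after slot $k$. Then some optimal arrangement of $Q+z$ from slot $k$ does not begin with $z$.*

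*(E) If $z$ has slots $m$ and $m'$ in optimal arrangements of $M+z$ from slots $s$ and $s+1$ respectively, then $m'>m$.*

*Proof.* We induct on $|M|$, proving (A)–(E) in order, together with the mirror image of (D). The other four statements are their own mirror images. The case $M=\emptyset$ is trivial.

**(A)** Let $y$ be the lightest arm of $M$, and let $M_0=M-y$. By (C) for $M_0$, the slot in $M^s$ of an arm of $M_0$ is its slot in $M_0^s$ or in $M_0^{s+1}$. Its slot in $M^{s+1}$ is its slot in $M_0^{s+1}$ or in $M_0^{s+2}$. So (A) for $M_0$ covers these arms, and (E) for $M_0$ covers $y$.

**(B)** We may assume that $P$ and $Q$ are nonempty. Let $y$ be the lightest arm of $M$. By mirror symmetry, assume $P=(P_1,y,P_2)$.

We first show that $(y,Q)$ is optimal on $[k,t]$. By (C) for the arms of $Q$, the optimal arrangement of $Q+y$ puts $y$ in some slot $q$ and agrees with $Q$ after $q$. Suppose $q>k$, and write the map of its part on $[k,q]$ as $Vy$. Let $U=U_{kq}$ be formed from $Q$, and let $D=z^{-1}y$.

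Optimality of $(z,Q)$ gives $Vz\preceq zU$. Lemma 1(b) for $(P,z)$ and Lemma 1(a) for $(z,Q)$ give $\phi(D)\ge\phi(\beta_kz)\ge\phi(U)$. Hence
$$
Vy=VzD\preceq zUD\preceq zDU=yU.
$$
So $(y,Q)$ is optimal, and it is the only optimum by genericity.

Next, $(P_2,Q)$ is optimal by (B) for a smaller set. Consider the optimal arrangement of these arms and $y$, starting from the slot that $y$ has in $P$. By (D), with $y$ in the role of $z$, the slot of $y$ in it is at most $k$. By (C), the arrangement ends with $Q$. Since $(y,P_2)$ is optimal, the arrangement is $(y,P_2,Q)$.

Finally, $(P_1,y)$ is optimal, so (C) for $M-y$ shows that $(P_1,y,P_2,Q)$ is optimal.

**(C)** The claim is immediate if $P$ or $Q$ is empty. Otherwise, let $m$ be the slot of $z$. By (E) for the arms of $Q$, an optimal arrangement of $Q+z$ from slot $m-1$ has the form $(z,Q')$. Then (B) gives $(P,Q')=M^s$. By the mirror argument, $Q$ is a suffix of $M^{s+1}$.

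These two conclusions also apply to any optimal arrangement $(\tilde P,z,\tilde Q)$ of $M+z$. If $|\tilde P|\ge|P|$, that arrangement therefore begins with $P$, and its remainder is no better than $(z,Q)$. The case $|\tilde Q|\ge|Q|$ is symmetric. So $(P,z,Q)$ is optimal.

**(D)** By (C) and (A), no arm of $M$ is later in the given arrangement than in $M^{s+1}$. The arrangement therefore arises from $(z,M^{s+1})$ by a rotation whose chain runs from $s$ to $m$.

Form the maps $U$ from $M^{s+1}$. Choose consecutive slots $i,j$ of the chain with $i\le k<j$, and let $D=z^{-1}a_j$. Let $X=U_{jm}$, and let $X'$ be the product that replaces it in (6). Ending the chain at $i$ cannot give a better arrangement, so
$$
DU_{ik}U_{kj}D^{-1}X'\succeq U_{ik}U_{kj}X. \tag{7}
$$

If $\phi(D)\ge\phi(U_{kj})$, then swapping $z$ with $a_j$ in $(z,Q)$ loses nothing.

Otherwise $U_{ik}D\succeq DU_{ik}$. This is trivial if $i=k$, and follows from Lemma 1(a) and (F1) if $i<k$. Substituting in (7) and cancelling $U_{ik}$ gives
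$$
DU_{kj}D^{-1}X'\succeq U_{kj}X.
$$
So rotating $(z,Q)$ along the chain $k<j<\dots<m$ loses nothing.

In both cases the claim follows, because $(z,Q)$ is the best arrangement that begins with $z$.

**(E)** Let $n=|M|\ge1$ and $t=s+n$. Call an arm $z$ that is lighter than all of $M$ *bad* if it has optimal slots with $m'\le m$. Such slots satisfy $s+1\le m'\le m\le t$.

*Step 1: every such pair has $m'=s+1$ and $m=t$.* Suppose $m'>s+1$. Let $Q$ be the part of $M^{s+1}$ from slot $m'$ on, which is a proper subset of $M$. By (C), these are the arms after $z$ in the arrangement from $s+1$. So $z$ is first in an optimal arrangement of $Q+z$ from slot $m'$. By (D), $z$ has a slot at least $m'$ in an optimal arrangement of $Q+z$ from slot $m'-1$. This contradicts (E) for $Q$. The mirror argument gives $m=t$.

It follows that a bad arm is at an end of *every* optimal arrangement from $s$ or from $s+1$. Otherwise its slot would form another pair with $m'=s+1$ or with $m=t$.

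*Step 2: moving a bad arm.* Let $F_j$ be the value of $M^j$, and let $G=\prod_{a\in M}g_a$. From slot $j$, placing $(r,g)$ first is at least as good as placing it last exactly when
$$
r\ge\rho_j(g):=\frac{F_j-gF_{j+1}}{\lambda_j-G\lambda_{j+n}}.
$$
Note that $\rho_j(g)>0$, since $F_j>F_{j+1}$. Let $y$ be the lightest arm of $M$, and suppose that $z$ is bad. Then $z$ belongs to the convex set
$$
\Omega=\{(r,g):\ g_y<g\le g_z,\ \ \rho_{s+1}(g)\le r\le\rho_s(g)\}.
$$
By Step 1, a point of $\Omega$ is bad exactly when it can be optimally placed last from $s$ and first from $s+1$. This condition is closed in $\Omega$. It is also open in $\Omega$: near a bad point only the two ends can be optimal, and the inequalities defining $\Omega$ decide between them. Hence every point of $\Omega$ is bad.

*Step 3: the contradiction.* We have
$$
-\rho_j'=\frac{F_{j+1}/\lambda_j}{1-G\lambda_{j+n}/\lambda_j}.
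$$
This strictly decreases in $j$, because every ratio $\lambda_{j+i}/\lambda_j$ with $i\ge1$ does. So $\rho_s-\rho_{s+1}$ strictly decreases in $g$. It is nonnegative at $g_z$, and hence positive at $g_y$.

The closure of $\Omega$ thus contains a nondegenerate segment of points $(r,g_y)$. By continuity, each of them precedes $y$ in one optimal arrangement and follows $y$ in another. But two arms with equal $g$ appear in nonincreasing order of $r$ in any optimal arrangement, as swapping them shows. So $r=r_y$ along the whole segment, which is impossible. ∎

**Lemma 3 (Improving rotation).** *Every non-optimal arrangement of a generic set is strictly improved by some rotation.*

*Proof.* Take a shortest contiguous part that is not optimal, and let $z$ be its lightest arm. By Lemma 2(C), $z$ is at an end of this part. By symmetry, write the part as $(z,M^{s+1})$. By Lemma 2(C) and (A), the optimal arrangement of $M+z$ moves no arm other than $z$ to a later slot. ∎

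### A.3 Completing the proof

Necessity in Theorem 1 is immediate. For sufficiency, optimality of $\pi$ is preserved under limits, so we may perturb the data.

First, lower $r_a$ slightly for each $a\notin\pi$, so that every $p_\sigma(\nu_a)$ is positive. Next, add to $(r_{\pi(m)})_m$ a small multiple of $(\varepsilon^m)_m$. For small $\varepsilon$, the latter vector has $\pi$ as its only best ordering, and $R$ is linear in $r$. Now $\pi$ beats each of its other orderings, and each $\sigma[\nu_a]$, by some margin $\gamma>0$.

Fix $0<\delta<\gamma/2$. Perturb $\beta_1,\dots,\beta_{K-1}$ to be strictly decreasing in $(0,1)$, and extend the sequence to $\mathbb Z$ with $\beta_K$ close to zero. Then perturb the arms to be generic. We can do this so that every arrangement of all $L$ arms from slot 1 has value within $\delta$ of the previous reward of its first $K$ arms.

Let $W$ consist of $\pi$ followed by the optimal arrangement of the remaining arms. No rotation improves $W$:

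- A rotation inside $[K+1,L]$ does not, by the choice of $W$.
- A rotation inside $[1,K]$ does not, by the margin.
- Suppose an arm $a$ jumps from beyond $K$ to a slot $j\le K$. Slots before $j$ are unchanged, and slots $j+1,\dots,K$ hold arms from $\pi(j),\dots,\pi(K)$. The new shortlist is no better than the insertion template at $j$ filled with $a$, so the margin applies.
- Suppose an arm jumps from a slot $i\le K$ to beyond $K$. Let $j$ be the last slot of the chain that is at most $K$. It receives an excluded arm $a$, and slots $i,\dots,j-1$ hold $\pi(i+1),\dots,\pi(j)$. The other slots up to $K$ are unchanged. The new shortlist is no better than the deletion template at $(i,j)$ filled with $a$, so the margin applies.

By Lemma 3, $W$ is optimal. Hence $R(\pi)\ge R(\pi')-2\delta$ for every shortlist $\pi'$. Letting $\delta$ and then the initial perturbations tend to zero completes the proof. ∎

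### A.4 Computing shortlists and templates

For generic data, sort the arms by increasing $g$, and let $M_i$ consist of the first $i$. By Lemma 2(C), $M_i^s$ is a prefix of $M_{i-1}^s$, followed by the $i$-th arm, followed by a suffix of $M_{i-1}^{s+1}$. There are $i$ candidates, and we keep the best one that repeats no arm. Only $O(L^2)$ pairs $(i,s)$ occur, all with slots in $[1,L]$.

For rational data, perturb $\beta$ and $g$ as in A.3, and then add $\varepsilon^i$ to $r_i$ to break all ties within $[1,L]$. Perturbations of polynomial bit length suffice to preserve every strict comparison between shortlists. Ties on other slots do not matter, since a further small perturbation removes them without affecting the computation. The optimized part of a template is an instance of the same problem.

## B. The Information Constant

The dual form (3) is that of Honda and Takemura (2010), applied to each half-plane.

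**Lemma 4.** *Fix a shortlist $\pi$ with arms in $\mathcal D$, and write $\mathcal P=\mathcal P(\pi)$.*

*(a) $J(x)\le\mathrm{KL}(x\|x')$ for every law $x$ and every $x'\in\mathcal D\setminus\mathcal P$.*

*(b) If $x\in\mathcal D$ and all $p_\sigma(x)$ are positive, then $J(x)=\inf_{x'\in\mathcal D\setminus\mathcal P}\mathrm{KL}(x\|x')\in(0,\infty)$. If $x$ has no false positives, the infimum may be restricted to laws without false positives.*

*(c) At such points, $J$ is jointly continuous in $x$ and the arms of $\pi$.*

*Proof.* Fix $\sigma$. Let $Z$ equal $w_\sigma$, $v_\sigma$ or $0$ on a success, a pass or a false positive, respectively. Then $p_\sigma(x)=\mathbb E_x[b_\sigma-Z]$, and the bracket in (3) is $H(\xi)=\mathbb E_x\log(1+\xi(b_\sigma-Z))$.

(a) Choose $\sigma$ with $p_\sigma(x')<0$. If the divergence is finite, Jensen's inequality gives
$$
H(\xi)-\mathrm{KL}(x\|x')\le\log\big(1+\xi p_\sigma(x')\big)\le0.
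$$

(b) If $b_\sigma\ge w_\sigma$, then $\sup H=\infty$, since $g>0$ and $v_\sigma<w_\sigma$. The insertion template at 1 has $b_\sigma=R(\pi)<w_1$, so the opposite case does occur.

In that case $H(0)=0$, $H'(0)=p_\sigma(x)>0$, and $H\to-\infty$ at the right endpoint. So $H$ has a positive maximum at an interior point $\xi$. Set $x'=x/(1+\xi(b_\sigma-Z))$, outcome by outcome. The equation $H'(\xi)=0$ shows that $x'$ is a probability law with $p_\sigma(x')=0$, and $\mathrm{KL}(x\|x')=H(\xi)$.

The law $x'$ has the same support as $x$. Moving an arbitrarily small mass from pass to success takes it out of $\mathcal P$. Together with (a), this proves (b).

(c) Lower semicontinuity follows by fixing a suitable $\xi$ for each template. Upper semicontinuity follows from (a) and (b) by fixing a nearly optimal $x'\notin\mathcal P$ of full support. ∎

## C. Proof of Theorem 2

Constants in this appendix may depend on the instance. Call arm $i$ *accurate* if $\bar\nu_i$ and $\hat\nu_i$ are both within a fixed distance $\varepsilon$ of $\nu_i$. The successive observations of an arm are i.i.d., so for some $B=B(\varepsilon)$,
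$$
\mathbb P(i\text{ is inaccurate at some sample size}\ge k)\le Be^{-k/B}, \tag{8}
$$
$$
\mathbb P\big(k\,\mathrm{KL}(\bar\nu_i\|\nu_i)\ge u\text{ at sample size }k\big)\le(k+1)^2e^{-u}. \tag{9}
$$
The first bound follows from Hoeffding's inequality. The second holds because there are at most $(k+1)^2$ empirical laws $x$, each of probability at most $e^{-k\,\mathrm{KL}(x\|\nu_i)}$.

### C.1 Exploitation has bounded regret

By Theorem 1, a suboptimal shortlist $\pi$ either has a strictly better ordering, or has a template and an arm $a\notin\pi$ with $p_\sigma(\nu_a)<0$. Choose $\varepsilon$ so that these finitely many strict inequalities survive when each arm involved is moved by at most $\varepsilon$.

Consider an exploitation round $t$ in which $\hat\pi$ is suboptimal.

*Some arm $i$ of $\hat\pi$ is inaccurate.* This arm is observed with conditional probability at least $q=\min_\pi\min_{i\in\pi}O_i(\pi)>0$. By (8), the expected number of observations made of inaccurate arms is finite. The expected number of such rounds is at most $1/q$ times that number.

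*All arms of $\hat\pi$ are accurate.* Since $\hat\pi$ is optimal for $\hat\nu$, it has no strictly better ordering under $\nu$. So there is an arm $a\notin\hat\pi$ such that every point within $\varepsilon$ of $\nu_a$ lies outside the estimated polygon. The point $\hat\nu_a$ lies inside that polygon, so $a$ is inaccurate. Lemma 4(a) also gives $\hat I_a\le\mathrm{KL}(\bar\nu_a\|\nu_a)$.

The arm $a$ is not open. Therefore either it is inaccurate with $N_a\ge\log^2t$, or $N_a<\log^2t$ and $N_a\mathrm{KL}(\bar\nu_a\|\nu_a)\ge f(t)$. By (8) and (9), the probability that this happens for some $a$ is at most
$$
LBe^{-(\log^2t)/B}+L(\log^2t+1)^3\,t^{-1}e^{-\sqrt{\log t}},
$$
which is summable in $t$.

Exploitation thus has expected regret $O(1)$, whether or not $\pi^\star$ is unique.

### C.2 Uniform consistency

Because of the rounds in which $n$ is a square, at the start of the $n$-th exploration round
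$$
\min_iN_i\ge\big\lfloor\sqrt{n-1}/L\big\rfloor. \tag{10}
$$
Exploration requires an arm with $N_a<\log^2T$. So there are $O(L^2\log^4T)$ exploration rounds up to time $T$. With C.1, this proves uniform consistency.

### C.3 The cost of exploration

Let $\pi^\star$ be unique, and let $C$ be $c(\nu)$ or $\bar c(\nu)$ according to the kind of plan used. Fix $\delta>0$. Call a round that uses a plan *good* if $n\ge1/\varepsilon$ and all arms are accurate. By (8) and (10), the expected number of other rounds that use a plan is finite.

For small $\varepsilon$, every good round has $\hat\pi=\pi^\star$. The estimates of the positive quantities $\Delta(\pi)$, $O_a(\pi)$, $\kappa_a$ and $I_a$ are then within factors arbitrarily close to one of their true values; for $I_a$ this is Lemma 4(c). Changing the data of a covering program by such factors changes its value by such a factor. We may therefore choose $\varepsilon$ so that, in every good round and for every $a\notin\pi^\star$,
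$$
\sum_\pi c_\pi\Delta(\pi)\le(1+\delta)C,\qquad
(1+\delta)I_a\sum_\pi c_\pi O_a(\pi)\ge1,\qquad
I_a\le(1+\delta)\hat I_a.
$$
By the first two inequalities,
$$
Y_a(t)=\sum_{\text{good }u\le t}\Big[\Delta(\pi_u)-(1+\delta)^2CI_a\mathbf 1\{a\text{ is observed in round }u\}\Big]
$$
is a supermartingale with bounded increments and $Y_a(0)=0$.

Let $\mathcal R'$ be the regret of the good rounds up to time $T$. There are at most $\mathcal R'/\Delta_{\min}$ of these rounds. Doob's $L^2$ inequality, applied to the martingale part of $Y_a$, gives
$$
\mathbb E\max_{0\le t\le T}Y_a(t)=O\big(\sqrt{\mathbb E\mathcal R'}\big).
$$
At the start of the last good round some arm $a$ is open, so $I_aN_a\le(1+\delta)f(T)$ at that time. Consequently
$$
\mathcal R'\le1+(1+\delta)^3Cf(T)+\sum_{a\notin\pi^\star}\max_{0\le t\le T}Y_a(t).
$$
Taking expectations gives $\mathbb E\mathcal R'\le(1+\delta)^3C\log T+O(\sqrt{\log T})$.

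The expected number of rounds that use a plan is thus $O(\log T)$. By Jensen's inequality, the expected number of rounds in which $n$ is a square is $O(\sqrt{\log T})$. Adding all contributions and letting $\delta\to0$ proves the regret bounds.

### C.4 Running time

Appendix A.4 computes $\hat\pi$ and its templates. Each supremum in (3) is a concave problem in one variable. It suffices to compute $\hat I_a\ge0$ from below to accuracy $1/t$, which changes none of the arguments above. This settles the claim for template plans.

For optimal plans, the dual of (4) has variables $y_a\ge0$. Separation amounts to maximizing $R(\pi)+\sum_ay_aO_a(\pi)$. We use color-coding, as Farina and Gatti (2016) do for $R$ alone. Given a coloring of the arms with $K$ colors, backward recursion over subsets of colors finds the best shortlist with distinct colors in time $2^K\operatorname{poly}(L)$.

A family of $2^{O(K)}\log L$ colorings, one of which is injective on any given $K$-set, can be built in time $2^{O(K)}\operatorname{poly}(L)$ (Alon et al., 1995). The ellipsoid method then finds optimal dual and primal solutions with polynomially many separation calls (Grötschel et al., 1988). By C.2, only $O(L^2\log^4T)$ plans are computed. ∎

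## D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 3

Fix $a\notin\pi^\star$ and $x\in\mathcal D\setminus\mathcal P(\pi^\star)$ with $\mathrm{KL}(\nu_a\|x)<\infty$. Let $\nu'$ be $\nu$ with $\nu_a$ replaced by $x$, so that $\pi^\star$ is suboptimal under $\nu'$. By the chain rule, the divergence between the laws of the two histories is $\mathbb E_\nu N_a(T)\,\mathrm{KL}(\nu_a\|x)$.

For any statistic $S\in[0,1]$, this divergence is at least $d(\mathbb E_\nu S\|\mathbb E_{\nu'}S)$ (Garivier et al., 2019). Take $S$ to be the fraction of rounds in which $\pi^\star$ is played. Uniform consistency gives $\mathbb E_\nu S\to1$ and $\mathbb E_{\nu'}S=o(T^{\gamma-1})$ for all $\gamma>0$. Since $d(p\|q)\ge p\log(1/q)-\log2$,
$$
\mathbb E_\nu N_a(T)\,\mathrm{KL}(\nu_a\|x)\ge(1-o(1))\log T.
$$
Optimizing over $x$ proves the first claim.

Let $T_\pi$ count the plays of $\pi$. Then $\mathbb EN_a(T)=\sum_\pi O_a(\pi)\mathbb ET_\pi$ and $\mathbb E\mathcal R(T)=\sum_\pi\Delta(\pi)\mathbb ET_\pi$. For any $\delta>0$ and all large $T$, the vector $(1+\delta)\mathbb ET_\pi/\log T$ is therefore feasible in (4). This proves the second claim.

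Finally, put $n_a=\sum_\pi c_\pi O_a(\pi)$. The Graves–Lai program has the objective of (4). Its constraints are
$$
\sum_{a\notin\pi^\star}n_a\,\mathrm{KL}(\nu_a\|\nu_a')\ge1
$$
for all $\nu'$ that agree with $\nu$ on $\pi^\star$ and make $\pi^\star$ suboptimal. Alternatives that change one arm force $n_aI_a\ge1$ for every $a$. Conversely, by Theorem 1, every alternative has some $\nu_a'\notin\mathcal P(\pi^\star)$, and that arm alone contributes at least $n_aI_a$ to the sum. The two feasible sets coincide. ∎

### D.2 Proof of Theorem 4

**(i)** Raise $r_a$ by $\eta_a$ for every $a\notin\pi^\star$. All these arms remain in $\mathcal P(\pi^\star)$, so $\pi^\star$ remains optimal by Theorem 1. The observation probabilities do not change. Hence every shortlist satisfies
$$
\Delta(\pi)\ \ge\sum_{m:\,\pi(m)\notin\pi^\star}w_m\,\eta_{\pi(m)}\,O_{\pi(m)}(\pi)\ \ge\ w_K\sum_{a\notin\pi^\star}\eta_aO_a(\pi).
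$$
Summing against a feasible vector of (4) gives $c(\nu)\ge w_K\sum_a\eta_a/I_a$. The first inequality of (i) follows from $\kappa_a\le w_1\eta_a$, and the template plan gives $c(\nu)\le\bar c(\nu)$.

For the last inequality, let $p_\sigma(x)<0$. Then
$$
w_\sigma\eta_a\le p_\sigma(\nu_a)-p_\sigma(x)\le w_\sigma\,\mathrm{TV}(\nu_a,x).
$$
Pinsker's inequality gives $I_a\ge2\eta_a^2$, and we also have $\eta_a\ge\kappa_a\ge\Delta_{\min}$.

**(ii)** Without false positives, summation by parts gives
$$
R(\pi)=w_1-\tau\sum_{k<K}\prod_{j\le k}g_{\pi(j)}-w_K\prod_{j\le K}g_{\pi(j)}. \tag{11}
$$
After any prefix, it is therefore best to continue with the unused arms in decreasing order of $r$. In particular, $\pi^\star=(1,\dots,K)$, and an arm without false positives lies outside $\mathcal P(\pi^\star)$ exactly when $r>r_K$. Lemma 4(b) gives $I_a=d(r_a\|r_K)$. By (11), $\kappa_{a,j}$ is the price of $a$ in the insertion template at $j$.

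Given $\pi$, let $\pi^{(m)}$ keep its first $m$ arms and continue optimally. Then $\Delta(\pi)$ is the sum of the nonnegative terms $R(\pi^{(m-1)})-R(\pi^{(m)})$.

Suppose $\pi(m)=a>K$. The shortlist $\pi^{(m-1)}$ continues with arms $i_m<\dots<i_K\le K$, while $\pi^{(m)}$ continues with $a,i_m,\dots,i_{K-1}$. Put $h_j(x)=\tau(r_j-r_a)+g_jx$. By (11), the corresponding term is
$$
O_a(\pi)\,h_{i_m}\cdots h_{i_{K-1}}\big(w_K(r_{i_K}-r_a)\big)\ \ge\ O_a(\pi)\,h_{i_m}\cdots h_{i_{K-1}}(\kappa_{a,K}).
$$

Define $x_K=\kappa_{a,K}$ and $x_j=\min\{x_{j+1},h_j(x_{j+1})\}$. The maps $h_j$ are increasing, so the last composition is at least $x_1$. The fixed point of $h_j$ is $\tau(1-r_a/r_j)$, which grows as $j$ decreases. Once $h_j(x_{j+1})\ge x_{j+1}$, the sequence therefore stays constant. So $x_1=\kappa_{a,j}$ for some $j$, and
$$
\Delta(\pi)\ge\sum_{a>K}O_a(\pi)\min_j\kappa_{a,j}.
$$
It follows that
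$$
c(\nu)\ \ge\ \sum_{a>K}\frac{\min_j\kappa_{a,j}}{I_a}\ \ge\ \bar c(\nu)\ \ge\ c(\nu),
$$
so equality holds throughout. ∎
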